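# Dimension-Optimal Regret in Linear MDPs with Nearly Linear Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider regret minimization in episodic linear Markov Decision Processes by an agent that cannot store its data or a $d\times d$ matrix. We give a first-order streaming algorithm that keeps $\tilde O(dH^2)$ numbers and has high-probability regret $\tilde O(H^4\sqrt{dK}+H^5d^{7/2})$ over $K$ episodes. Both bounds depend on the number of actions only through logarithms. The leading term is optimal in $d$ and $K$, and its dependence on $d$ improves on the $d\sqrt K$ bounds known with unlimited memory.

## 1 Introduction

We study how much memory efficient exploration requires in reinforcement learning (RL). In tabular problems, optimistic Q-learning stores little more than one value function, and its regret is optimal in the numbers of states, actions and episodes (Jin et al., 2018). For linear MDPs (Jin et al., 2020), the sharpest algorithms keep covariance matrices and all past transitions. The bounded-memory algorithm of Zanette and Wainwright (2022) stores $\tilde O(d^3H^2)$ numbers, and its regret scales as $d^{3/2}\sqrt K$. Can the memory be linear in $d$ while the regret is optimal in $d$?

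There are two obstacles. First, the usual potential argument builds a cover from at least $d$ policies, each with at least $d$ parameters. Second, stochastic gradient descent on $n$ samples behaves like ridge regression with penalty $1/n$, and the resulting bias widens confidence intervals by $\sqrt d$.

We propose Geometric-Mean Exploration (GME), which overcomes both. It repeatedly multiplies its policy by an optimistic estimate of that policy's own future uncertainty. With $A$ actions and horizon $H$, about $H\ln A$ updates cover all policies, whatever the dimension. Uncertainty is measured by Gaussian perturbations of an accelerated streaming regression.

**Significance of Our Results**

- GME has regret $\tilde O(H^4\sqrt{dK})$ plus a term polylogarithmic in $K$. It uses $\tilde O(dH^2)$ memory and $\tilde O(dAH)$ time per step, with no reachability or eigenvalue assumption. Here $\tilde O$ hides powers of $\ln(dHAK/\delta)$, where $\delta$ is the failure probability.
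- Jin et al. (2020) asked for the optimal dependence on $d$. Up to powers of $H$ and logarithms, including $\ln A$, it is $\sqrt d$. We know of no earlier $\sqrt{dK}$ regret bound for general linear MDPs, even without a memory constraint.

**Related Works** Gaussian perturbation of least squares is the basis of randomized value functions (Osband et al., 2016). Zanette et al. (2020) and Agrawal et al. (2021) combine it with clipping to keep regression targets bounded, as we do. Ishfaq et al. (2021) and Ash et al. (2022) approximate elliptical bonuses with a few perturbed regressions. Ash et al. use stochastic gradients in experiments, but their guarantees assume exact least squares.

Our policy update has the form of the multiplicative algorithm for optimal design (Silvey et al., 1978) and of the EM update of Dayan and Hinton (1997). Cohen et al. (2019) analyze the former by a telescoping product, also with sketched leverage scores. We carry that product through unknown stochastic transitions. Rerunning stored policies follows Agarwal et al. (2020) and Zanette and Wainwright (2022), and action elimination follows Even-Dar et al. (2006). Saving $\sqrt d$ through independent samples is due to Auer (2002) and Chu et al. (2011) for bandits.

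Our solver and its potential function are a version of those of Jain et al. (2018). We need an error bound in every direction and prove one. Downweighting points of high leverage appears in Cohen et al. (2015).

Our dependence on the horizon exceeds the known lower bound by $H^{5/2}$, and we do not close this gap.

## 2 Preliminaries

**Linear Markov Decision Processes** An episodic MDP has a measurable state space $\mathcal S$, an action set $\mathcal A$ of size $A\ge2$, horizon $H$, transition kernels $P_h$ and a fixed initial state $s_1$. A random initial state is covered by prepending a dummy step. Rewards lie in $[0,1]$ and have means $r_h(s,a)$. We write $P_hf(s,a)=\int f\,dP_h(\cdot\mid s,a)$.

The agent knows a number $B\ge1$ and features $\phi_h(s,a)\in\mathbb R^d$ of norm at most one. We assume that $r_h$, and $P_hf$ for every measurable $f:\mathcal S\to[0,1]$, each equal $\langle\phi_h,\theta\rangle$ for some $\|\theta\|\le B$. The standard normalization of Jin et al. (2020) is $B=\sqrt d$.

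**Regret** Let $V_h^\pi,Q_h^\pi$ be the value functions of a policy $\pi$, and let $V_h^*,Q_h^*$ be those of a deterministic optimal policy $\pi^*$. We write $\mathbb E_\pi$ for expectation over a fresh trajectory of $\pi$, with everything the algorithm has computed held fixed. If $\pi_{(k)}$ is the possibly stochastic policy of episode $k$, then
$$\mathrm{Reg}(K)=\sum_{k=1}^K\big(V_1^*(s_1)-V_1^{\pi_{(k)}}(s_1)\big).$$

**Memory and Time** As in Zanette and Wainwright (2022), we count stored real numbers and arithmetic operations. A feature vector at the current state can be read in $O(d)$ time. A uniform or Gaussian variable can be drawn in unit time.

## 3 GME Algorithm

Fix a policy $\pi$ and a step $h$. One episode of $\pi$ gives one sample $x=\phi_h(s_h,a_h)$ and, if needed, a label $y\in[0,1]$. Every sample comes from a new episode and is discarded after use. Given an accuracy parameter $n\ge2d$, put $N=\lceil C_0n\ln n\rceil$ for a large absolute constant $C_0$. Let $L$ be the least odd integer with $L\ge16\ln(11dHAK^3/\delta)$.

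A *setting* $(\omega,\lambda,\kappa)$ consists of a weight function $\omega:\mathbb R^d\to[0,1]$, a penalty $\lambda\in(0,1]$ and a number $\kappa\ge1$. It defines
$$X=\sqrt{\omega(x)}\,x,\qquad \Lambda=\mathbb E XX^\top+\lambda I,\qquad \eta=\tfrac18,\qquad\alpha=\eta\sqrt{\lambda/\kappa}.$$
The matrix $\Lambda$ is never formed. Given pairs $(X_t,b_t)$ for $0\le t<2N$, the solver starts at $p_0=q_0=0$ and iterates
$$
\begin{aligned}
z_t&=\frac{p_t+\alpha q_t}{1+\alpha},& g_t&=X_t\langle X_t,z_t\rangle+\lambda z_t-b_t,\\
p_{t+1}&=z_t-\eta g_t,& q_{t+1}&=(1-\alpha)q_t+\alpha z_t-\frac\alpha\lambda g_t .
\end{aligned}\tag{1}
$$
It returns $\bar z=\frac1N\sum_{t=N+1}^{2N}z_t$. Three routines are built from it.

**Sketch$(\omega,\lambda,\kappa)$.** Accumulate $b=\sqrt\lambda\,\gamma_0+N^{-1/2}\sum_{i=1}^N\gamma_iX_i'$ from $N$ samples, with independent $\gamma_0\sim\mathcal N(0,I)$ and $\gamma_i\sim\mathcal N(0,1)$. Run (1) on new samples with $b_t\equiv b$. Do all of this $L$ times independently, obtaining $w_1,\dots,w_L$. Return $\hat\rho(\phi)=8\operatorname{median}_l|\langle\phi,w_l\rangle|$.

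**Width$(\pi,h)$.** Compute $\hat\rho_0=\mathrm{Sketch}(1,1/n,n)$. With $\Gamma=(n/d)^{1/5}$, set
$$\omega(x)=\begin{cases}1&\text{if }\hat\rho_0(x)\le\Gamma\sqrt d,\\ \Gamma^{-2}&\text{otherwise,}\end{cases}\qquad\lambda=\frac1{n\Gamma},\qquad\kappa=\frac{2n}\Gamma.\tag{2}$$
Compute $\hat\rho=\mathrm{Sketch}(\omega,\lambda,\kappa)$. With $\beta=2\sqrt{1/n+\lambda B^2}$, return
$$u(s,a)=\min\{1,\ \beta\hat\rho(\phi_h(s,a))+1/n\}.$$

**Fit$(\pi,h,y)$.** In the setting (2) built by Width$(\pi,h)$, run (1) $L$ times with $b_t=\omega(x_t)y_tx_t$. Return the pointwise median of the $L$ linear predictors, clipped to $[0,1]$.

In the main algorithm, functions are stored only through the vectors that define them. Functions with index $H+1$ are zero, and $\mathsf r_h$ denotes the observed reward.

---

**Algorithm 1: GME**

Set $J=\lceil H\ln A\rceil$ and initialize the active sets $\mathcal A_h(s)=\mathcal A$. For phases $m=1,2,\dots$, do the following with $n=n_m=2^md$, until $K$ episodes have been played.

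1. Let $\pi^1_h(\cdot\mid s)$ be uniform on $\mathcal A_h(s)$.

2. *(Exploration)* For $j=1,\dots,J$, compute for $h=H,\dots,1$
$$u_h^j=\mathrm{Width}(\pi^j,h),\qquad G_h^j=\min\big\{1,\ \mathrm{Fit}\big(\pi^j,h,U^j_{h+1}(s_{h+1})\big)+2u_h^j\big\},$$
$$U_h^j(s)=\sum_a\pi_h^j(a\mid s)G_h^j(s,a),\qquad \pi_h^{j+1}(a\mid s)=\pi_h^j(a\mid s)\frac{G_h^j(s,a)}{U_h^j(s)}.$$

3. *(Planning)* Let $u_h=\min_{j\le J}u_h^j$. Let $\mathrm{Fit}^*(h,y)$ call $\mathrm{Fit}(\pi^j,h,y)$ for all $j\le J$ and answer at $(s,a)$ using a $j$ that attains $u_h(s,a)$. For $h=H,\dots,1$, compute
$$\hat Q_h=\min\Big\{H-h+1,\ H\cdot\mathrm{Fit}^*\Big(h,\tfrac{\mathsf r_h+\hat V_{h+1}(s_{h+1})}H\Big)\Big\},\qquad\hat V_h(s)=\max_{a\in\mathcal A_h(s)}\hat Q_h(s,a),$$
$$F_h=\mathrm{Fit}^*\big(h,W_{h+1}(s_{h+1})\big),\qquad W_h(s)=\max_{a\in\mathcal A_h(s)}\min\{1,\ F_h(s,a)+3u_h(s,a)\}.$$

4. *(Elimination)* Replace $\mathcal A_h(s)$ by $\{a\in\mathcal A_h(s):\hat Q_h(s,a)\ge\hat V_h(s)-2HW_h(s)\}$.

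---

The update is well defined because $G_h^j\ge1/n$. The active sets stay nonempty because a greedy action survives. Every label lies in $[0,1]$, and its conditional mean is linear with a parameter of norm at most $B$. We write $\hat\pi$ for the policy that maximizes $\hat Q$ over the active sets.

## 4 Main Result

**Theorem 1.** *Let $0<\delta<1$. GME stores $\tilde O(dH^2)$ numbers and performs $\tilde O(dAH)$ operations per step. With probability at least $1-\delta$,*
$$\mathrm{Reg}(K)=\tilde O\Big(H^4\sqrt{dK}+\min\big\{H^5B^5d,\ BH^4\sqrt{dK}\big\}\Big).$$
*For $0<\epsilon\le1$, a budget of $K=\tilde O(dH^6/\epsilon^2+B^5dH^4/\epsilon)$ episodes suffices for the policy $\hat\pi$ of the last completed phase to be $\epsilon$-optimal on the same event.*

For $B=\sqrt d$, the regret is $\tilde O(H^4\sqrt{dK}+H^5d^{7/2})$, and it is $\tilde O(H^4d\sqrt K)$ for every $K$.

A $d$-armed bandit is a linear MDP with $A=d$. Hence every algorithm, whatever its memory, has worst-case expected regret $\Omega(\sqrt{dK})$ for $K\ge d\ge2$ (Auer et al., 2002). Tabular instances raise this to $\Omega(\sqrt{H^3dK})$ when $H\gtrsim\ln d$ and $K\ge Hd$ (Domingues et al., 2021).

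**Comparison with Zanette and Wainwright (2022)** In our reward scale, their regret is $\tilde O(H^3d^{3/2}\sqrt K)$, with $\tilde O(d^3H^2)$ memory and $O(d^2A)$ time per step. We save $d^2$ in memory, and $d/H$ in both time and leading regret. They also treat misspecified models, which we do not.

**Comparison with He et al. (2023) and Agarwal et al. (2023)** These works reach the leading term $\tilde O(d\sqrt{H^3K})$ while storing all data. Ours is smaller when $d\gg H^5$, up to logarithms. This is consistent with the lower bound of Zhou et al. (2021), which uses exponentially many actions. Their bounds have the better horizon dependence and do not involve $\ln A$. He et al. also allow adversarial initial states.

**Comparison with Wagenmaker et al. (2022)** Their sample complexity has leading term $\tilde O(d^2H^5/\epsilon^2)$, for the harder reward-free task with arbitrary action sets. For one reward and finitely many actions, our leading term is linear in $d$.

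## 5 Proof Outline

The argument rests on three facts about regression, which we state first. Full proofs are in the appendix. Throughout,
$$\psi=e^{-L/16}\le\frac{\delta}{11dHAK^3},\qquad\varepsilon_n=700\Big(\sqrt{d/n}+B(d/n)^{3/5}\Big).$$

**Directional error of the solver** Bounded leverage lets the solver forget its starting point in about $\sqrt{\kappa/\lambda}$ steps instead of $1/\lambda$.

**Lemma 2.** *Suppose that*
$$\mathbb E\big[\|X\|_{\Lambda^{-1}}^2XX^\top\big]\preceq\kappa\Lambda.\tag{3}$$
*Let $z^*$ be a random vector independent of the $X_t$, and let the pairs $(X_t,b_t)$ be i.i.d. given $z^*$. Suppose $\xi_t=b_t-(X_tX_t^\top+\lambda I)z^*$ satisfies $\mathbb E[\xi_t\mid z^*]=0$ and $\mathbb E\xi_t\xi_t^\top\preceq\tau^2\Lambda$. Then*
$$\mathbb E(\bar z-z^*)(\bar z-z^*)^\top\preceq\Big(\frac{128\tau^2}N+520e^{-\alpha N}\mathbb E\|z^*\|^2\Big)\Lambda^{-1}.$$

**Confidence widths** The weights (2) enforce (3) with high probability, for an arbitrary feature distribution. This permits a penalty well below $1/n$.

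**Lemma 3.** *Let $2d\le n\le K$. Let $u=\mathrm{Width}(\pi,h)$, and let $\hat f=\mathrm{Fit}(\pi,h,y)$ be a later call. The policy and the label rule may depend on the history before the respective calls. Suppose $y\in[0,1]$ has conditional mean $f=\langle\phi_h,\theta\rangle$ with $\|\theta\|\le B$. Then:*

*(a) $\mathbb P\big(\mathbb E_\pi u(s_h,a_h)>\varepsilon_n\big)\le2\psi$.*

*(b) For each fixed $(s,a)$, $\mathbb P\big(|\hat f-f|(s,a)>u(s,a)\big)\le3\psi$.*

**Good states** The usual way to make (b) uniform over states costs $\sqrt d$. We instead allow an exceptional set that no policy is likely to reach. Phase lengths are deterministic. Let $M$ be the phase containing episode $K$, and call the phases $m<M$ *completed*.

**Definition 1.** Let $\mathcal G_h$ be the set of states $s$ such that $|\hat f-f|(s,a)\le u(s,a)$ for every action and every Fit call at step $h$ in a completed phase. Let $\mathcal G_{H+1}=\mathcal S$. The event $\mathcal E$ requires that:

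- $s_1\in\mathcal G_1$;
- $P_h(\mathcal G_{h+1}^c\mid s,a)\le1/K$ for all $h,s,a$;
- $\mathbb E_{\pi^j}u_h^j(s_h,a_h)\le\varepsilon_n$ for all $j,h$ in each completed phase.

**Lemma 4.** $\mathbb P(\mathcal E)\ge1-\delta$.

The remaining lemmas hold on $\mathcal E$, in every completed phase.

### 5.1 Bounds on Estimation Error

The function $HW_h$ bounds the error of planning, so elimination is safe.

**Lemma 5.** *If $s\in\mathcal G_h$, then $\pi_h^*(s)$ survives elimination, and every surviving action satisfies $V_h^*(s)-Q_h^*(s,a)\le4HW_h(s)$. Moreover, $V_1^*(s_1)-V_1^{\hat\pi}(s_1)\le2HW_1(s_1)$.*

### 5.2 Coverage in Terms of On-Policy Uncertainty

The central step bounds $W$, which maximizes over policies, by the on-policy values $U^j$. Let $\bar G_h$ and $\bar U_h$ be the pointwise geometric means of $G_h^j$ and $U_h^j$ over $j\le J$. For every active action, the updates telescope:
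$$\Big(\frac{\bar G_h(s,a)}{\bar U_h(s)}\Big)^J=\frac{\pi_h^{J+1}(a\mid s)}{\pi_h^1(a\mid s)}\le A.\tag{4}$$
Maximizing over actions therefore costs a factor $A^{1/J}$ per step, and at most $e$ over an episode. Transitions cost nothing, because the geometric mean is concave.

**Lemma 6.** $W_1(s_1)\le6e\,\bar U_1(s_1)\le66H\varepsilon_n$.

### 5.3 Final High-Probability Regret Bound

Lemmas 5 and 6 imply that every policy played in phase $m\ge2$ is $O(H^3\varepsilon_{n_{m-1}})$-optimal. That phase lasts $\tilde O(H^2n_m)$ episodes. Summing over phases gives Theorem 1.

## 6 Discussions and Conclusions

In linear MDPs with finitely many actions, memory nearly linear in $d$ suffices for regret that is optimal in $d$ and $K$. Apart from Lemma 4, the exploration argument uses linearity only through Lemma 3.

Three questions remain open here. The first is the optimal horizon dependence, since we ignore variances, use separate data for each step and eliminate actions state by state. The second is whether $\tilde O(dH)$ memory, the size of one linear Q-function, permits the same regret. The third is the optimal rate under linear memory when $\ln A$ is comparable to $d$.

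## Appendix A: Notations, Constants and Definitions

For a setting with matrix $\Lambda$, write $\rho(\phi)=\|\phi\|_{\Lambda^{-1}}=(\phi^\top\Lambda^{-1}\phi)^{1/2}$. Let $\mu$ be the law of the sample $x$. Then
$$\lambda I\preceq\Lambda\preceq2I,\qquad\rho(x)^2\le1/\lambda,\qquad\mathbb E_\mu[\omega\rho^2]\le d.$$

Call a setting *admissible* if (3) holds, $\kappa\le2n$ and $\kappa/\lambda\le2n^2$. Since $n\ge2d$, an admissible setting satisfies
$$\frac\kappa N\le\frac{3}{C_0},\qquad e^{-\alpha N}\le n^{-C_0/12},\qquad\frac d\lambda\le n^3.\tag{5}$$

In a completed phase $n\le K$. Hence every width lies in $[1/K,1]$, and $1/K\le\varepsilon_n$.

## Appendix B: Proof of the Solver Bound

**Proof of Lemma 2.** *Step 1: the noiseless scalar recursion.* Fix $\sigma\in[\lambda,2]$ and run (1) on scalars with $g=\sigma z$. Let $\Phi=p^2+(\lambda/\sigma)q^2$ and $\tilde q=(1-\alpha)q+\alpha z$. After one step,
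$$\Phi'=(1-\eta\sigma)^2z^2+\frac\lambda\sigma\tilde q^2-2\alpha\tilde qz+\frac{\alpha^2}\lambda\sigma z^2.$$
Convexity gives $(\lambda/\sigma)\tilde q^2\le(1-\alpha)(\lambda/\sigma)q^2+\alpha z^2$. Since $\alpha\tilde q=z-(1-\alpha)p$, we also have $-2\alpha\tilde qz\le(1-\alpha)p^2-(1+\alpha)z^2$. Finally, $\eta^2\sigma+\alpha^2/\lambda\le3\eta^2\le\eta$. Therefore
$$\Phi'\le(1-\alpha)\Phi-\eta\sigma z^2.\tag{6}$$
As $p'=(1-\eta\sigma)z$ and $\eta\sigma\le1/4$, it follows that $z^2\le2\Phi'\le2\Phi$.

Let $R_t$ be the value of $z_t$ started from $p_0=q_0=1$. Let $T_t$, for $t\ge1$, be its value started from $p_1=\eta$ and $q_1=\alpha/\lambda$. The initial potentials are at most $2$ and exactly $\eta^2(1+1/(\kappa\sigma))$, respectively. Iterating and telescoping (6) gives
$$R_t^2\le4(1-\alpha)^t,\qquad\sigma\sum_{t\ge1}(1-\alpha)^{-t}T_t^2\le\eta\Big(1+\frac1{\kappa\sigma}\Big).\tag{7}$$

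If $g_t=\sigma z_t-D_t$ and $p_0=q_0=0$, linearity gives $z_t=\sum_{i<t}T_{t-i}D_i$. For $D_i\equiv\sigma$, the variables shifted by $-1$ follow the noiseless recursion from $(-1,-1)$. Thus
$$\sum_{i=1}^tT_i=(1-R_t)/\sigma.\tag{8}$$

*Step 2: the noise.* From now on $R_t$ and $T_t$ denote these functions of $\sigma$ applied to $\Lambda$. Put $e_t=z_t-z^*$ and $Z=\mathbb E\|z^*\|^2$. Then $g_t=\Lambda e_t-D_t$ and
$$e_t=-R_tz^*+\sum_{i<t}T_{t-i}D_i,\qquad\text{where }D_t=\xi_t-(X_tX_t^\top-\mathbb EXX^\top)e_t.$$
Given $z^*$, the $D_t$ are martingale differences. The terms in this expansion of $e_t$ are therefore uncorrelated.

We claim that $\mathbb ED_tD_t^\top\preceq v_t\Lambda$, where $v_t=4\tau^2+16(1-\alpha)^tZ$. Assume this for all $i<t$. Since $v_i\le(1-\alpha)^{-(t-i)}v_t$, (7) yields
$$\mathbb Ee_te_t^\top\preceq4(1-\alpha)^tZ\,I+\eta v_t\big(I+\Lambda^{-1}/\kappa\big).$$
The sample $X_t$ is independent of $e_t$ and has norm at most one. By (3),
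$$\mathbb ED_tD_t^\top\preceq2\tau^2\Lambda+2\mathbb E\big[\langle X_t,e_t\rangle^2X_tX_t^\top\big]\preceq\big(2\tau^2+8(1-\alpha)^tZ+4\eta v_t\big)\Lambda=v_t\Lambda.$$

*Step 3: averaging.* By (8),
$$\bar z-z^*=-\frac1N\sum_{t=N+1}^{2N}R_tz^*+\frac1N\sum_{i=0}^{2N-1}\Lambda^{-1}\big(R_{(N-i)_+}-R_{2N-i}\big)D_i.$$
By (7), the first term has second moment matrix at most $4e^{-\alpha N}ZI\preceq8e^{-\alpha N}Z\Lambda^{-1}$. The $i$th noise term has second moment matrix at most
$$16N^{-2}(1-\alpha)^{(N-i)_+}v_i\Lambda^{-1}\preceq16N^{-2}v_N\Lambda^{-1}.$$
Adding these uncorrelated contributions proves the lemma. ∎

## Appendix C: Concentration of Events

**Lemma 7.** *Fix an admissible setting, a vector $\phi$, and labels as in Lemma 3. Let $\beta=2\sqrt{1/n+\lambda B^2}$. If $C_0$ is large enough, each of the following holds with probability at least $1-\psi^2$.*

*(a) The output of Sketch satisfies $\rho(\phi)\le\hat\rho(\phi)\le18\rho(\phi)$.*

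*(b) The median prediction at $\phi$ of $L$ runs with $b_t=\omega(x_t)y_tx_t$ is within $\beta\rho(\phi)$ of $\langle\phi,\theta\rangle$.*

**Proof.** It suffices to show that one run succeeds with probability at least $3/4$. By Hoeffding's inequality, the median then fails with probability at most $e^{-L/8}=\psi^2$. We may assume $\phi\ne0$.

(a) Take $z^*=\Lambda^{-1}b$, so that $\mathbb Ez^*z^{*\top}=\Lambda^{-1}$. Here $\xi_t=(\mathbb EXX^\top-X_tX_t^\top)z^*$. By (3), Lemma 2 applies with $\tau^2=\kappa$ and $\mathbb E\|z^*\|^2\le d/\lambda$. By (5) and Markov's inequality, for large $C_0$ we have $|\langle\phi,\bar z-z^*\rangle|\le0.05\rho(\phi)$ with probability at least $0.99$.

Given the $X_i'$, the variable $\langle\phi,z^*\rangle$ is centered Gaussian with variance
$$S^2=\frac1N\sum_i\langle X_i',\Lambda^{-1}\phi\rangle^2+\lambda\|\Lambda^{-1}\phi\|^2.$$
We have $\mathbb ES^2=\rho(\phi)^2$. Cauchy–Schwarz and (3) give
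$$\operatorname{Var}(S^2)\le\mathbb E\langle X,\Lambda^{-1}\phi\rangle^4/N\le\kappa\rho(\phi)^4/N.$$
So $S/\rho(\phi)\in[0.9,1.1]$ with probability at least $0.99$. A standard Gaussian has absolute value in $[0.2,2]$ with probability above $0.79$. Altogether, $|\langle\phi,\bar z\rangle|/\rho(\phi)\in[0.13,2.25]$ with probability at least $3/4$. Multiplying by $8$ gives (a).

(b) Take $z^*=\theta-\lambda\Lambda^{-1}\theta$. Then $\|z^*\|\le B$, and for every vector $v$,
$$|\langle v,\theta-z^*\rangle|\le\sqrt\lambda\,B\rho(v).\tag{9}$$
The vector $\xi=\omega x(y-\langle x,z^*\rangle)-\lambda z^*$ has mean zero, so its covariance is at most the second moment matrix of its first term. By (9), $(y-\langle x,z^*\rangle)^2\le2+2\lambda B^2\rho(x)^2$. By (3), we may therefore take $\tau^2=2+2\lambda B^2\kappa$.

For large $C_0$, Lemma 2 and (5) give
$$\mathbb E\langle\phi,\bar z-z^*\rangle^2\le\tfrac14(1/n+\lambda B^2)\rho(\phi)^2.$$
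Markov's inequality and (9) finish the proof. ∎

**Proof of Lemma 3.** Condition on the history before the Width call. The setting $(1,1/n,n)$ is admissible because its norm satisfies $\rho_0(x)^2\le n$. Let $E_0$ be the set of $x$ with $\hat\rho_0(x)\notin[\rho_0(x),18\rho_0(x)]$. By Lemma 7, Fubini's theorem and Markov's inequality, $\mu(E_0)\le\psi$ except with probability $\psi$. Suppose this holds.

*The setting (2) is admissible.* Call $x$ *light* if $\hat\rho_0(x)\le\Gamma\sqrt d$, and *heavy* otherwise. Since $\Lambda\succeq\Gamma^{-2}\Lambda_0$, we have $\rho\le\Gamma\rho_0$.

- If $x\notin E_0$ is light, then $\omega\rho^2\le\Gamma^4d=n/\Gamma$.
- If $x$ is heavy, then $\omega\rho^2\le\Gamma^{-2}/\lambda=n/\Gamma$.

Using $\psi\le n^{-3}\le\lambda^2$, we obtain
$$\mathbb E[\omega^2\rho^2xx^\top]\preceq\frac n\Gamma\Lambda+\frac\psi\lambda I\preceq\Big(\frac n\Gamma+1\Big)\Lambda\preceq\kappa\Lambda.$$
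Also $\kappa\le2n$ and $\kappa/\lambda=2n^2$, as required.

*Part (a).* Light points have $\omega=1$, so they contribute at most $(\mathbb E_\mu\omega\rho^2)^{1/2}\le\sqrt d$ to $\mathbb E_\mu\rho$. A heavy $x\notin E_0$ has $18\rho_0>\Gamma\sqrt d$, so $\rho\le\Gamma\rho_0\le18\rho_0^2/\sqrt d$. These points contribute at most $18\sqrt d$.

Except with further probability $\psi$, the second sketch violates Lemma 7(a) on a set of $\mu$-measure at most $\psi$. Bounding $u$ by one on the two exceptional sets,
$$\mathbb E_\pi u\le2\psi+1/n+18\cdot19\,\beta\sqrt d\le\varepsilon_n,$$
because $\beta\sqrt d\le2\big(\sqrt{d/n}+B(d/n)^{3/5}\big)$.

*Part (b).* Given admissibility, apply Lemma 7(a) to the second sketch and Lemma 7(b) to the Fit call, each conditionally on its own past. Except with probability $2\psi^2$, the error at $(s,a)$ is at most $\beta\rho\le\beta\hat\rho$. Clipping to $[0,1]$ cannot increase the error, and it makes the error at most one. The total failure probability is at most $\psi+2\psi^2\le3\psi$. ∎

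**Proof of Lemma 4.** The completed phases contain at most $K$ calls. By Lemma 3(b), $\mathbb P(s\notin\mathcal G_h)\le3AK\psi$ for each fixed $s$ and $h$.

Next we use a barycentric spanner (Awerbuch and Kleinberg, 2008). Among the features at step $h$, choose a basis $\{\phi_h(s^i,a^i)\}$ of their span whose absolute determinant is at least half the supremum. By Cramer's rule, every feature has coefficients in $[-2,2]$ in this basis. Transition probabilities are nonnegative and linear in the features, so
$$P_h(\cdot\mid s,a)\le\nu_h:=2\sum_iP_h(\cdot\mid s^i,a^i)\qquad\text{for all }(s,a).$$
The measure $\nu_h$ is not random and has mass at most $2d$. By Fubini's theorem and Markov's inequality, $\nu_h(\mathcal G_{h+1}^c)>1/K$ has probability at most $6dAK^2\psi$. Including $s_1$ and Lemma 3(a),
$$\mathbb P(\mathcal E^c)\le(6dHAK^2+3AK+2K)\psi\le\delta.\qquad∎$$

## Appendix D: Regret Decomposition

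We work on $\mathcal E$ and in a completed phase. Under any policy, $s_h\notin\mathcal G_h$ with probability at most $1/K$. At states of $\mathcal G_h$, each $\mathrm{Fit}^*$ has error at most $u_h$. In particular, on $\mathcal G_h\times\mathcal A$,
$$P_hW_{h+1}+2u_h\le F_h+3u_h\le P_hW_{h+1}+4u_h.\tag{10}$$

### D.1 Bound on the Estimation Term

**Proof of Lemma 5.** By induction over phases, assume that $\pi_h^*(s)$ is active at the start of the phase for all $h$ and $s\in\mathcal G_h$. Let $(Q,V)$ be either $(Q^*,V^*)$ or $(Q^{\hat\pi},V^{\hat\pi})$. We show by backward induction that
$$|\hat Q_h-Q_h|(s,a)\le HW_h(s),\qquad|\hat V_h-V_h|(s)\le HW_h(s)\tag{11}$$
for $s\in\mathcal G_h$ and active $a$.

Since $r_h+P_h\hat V_{h+1}\in[0,H-h+1]$, truncation preserves the bound $|\hat Q_h-r_h-P_h\hat V_{h+1}|\le Hu_h$. Use the induction hypothesis on $\mathcal G_{h+1}$ and the trivial bound $H$ elsewhere. With (10), this gives
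$$|\hat Q_h-Q_h|\le H(u_h+P_hW_{h+1}+1/K)\le H(F_h+3u_h).$$
The left side is also at most $H$, which proves the first part of (11). The second part follows for $V^{\hat\pi}$ by evaluating at $\hat\pi_h(s)$. For $V^*$, it follows by maximizing over the active set, which contains $\pi_h^*(s)$.

By (11), $\hat Q_h(s,\pi_h^*(s))\ge V_h^*(s)-HW_h(s)\ge\hat V_h(s)-2HW_h(s)$, so $\pi_h^*(s)$ survives. Any survivor satisfies
$$Q_h^*(s,a)\ge\hat V_h(s)-3HW_h(s)\ge V_h^*(s)-4HW_h(s).$$
The claim about $\hat\pi$ follows from the two versions of (11) at $s_1$. ∎

### D.2 Bound on the Coverage Term

**Proof of Lemma 6.** At every state and action,
$$G_h^j\le P_hU_{h+1}^j+3u_h^j+\mathbf 1\{s\notin\mathcal G_h\}.$$
Unrolling along $\pi^j$ gives $U_1^j(s_1)\le3H\varepsilon_n+H/K\le4H\varepsilon_n$. Hence $\bar U_1(s_1)\le4H\varepsilon_n$.

Let $c_h=\frac16A^{-(H+1-h)/J}$. We show by backward induction that $\bar U_h\ge c_hW_h$ on $\mathcal G_h$. Both sides vanish for $h=H+1$.

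Fix $s\in\mathcal G_h$ and an active $a$. Abbreviate $u=u_h(s,a)$ and $c=c_{h+1}\le1/6$. For every $j$, at $(s,a)$,
$$G_h^j\ge\min\{1,\ P_hU_{h+1}^j+u\}\ge u+(1-u)P_hU_{h+1}^j.$$
The geometric mean is monotone and concave on $[0,\infty)^J$. Jensen's inequality and the induction hypothesis therefore give
$$
\begin{aligned}
\bar G_h&\ge u+(1-u)P_h\bar U_{h+1}\\
&\ge u+(1-u)\,c\,(P_hW_{h+1}-1/K)\\
&\ge cP_hW_{h+1}+(1-2c)u\\
&\ge c\,(P_hW_{h+1}+4u)\ \ge\ c\,(F_h+3u).
\end{aligned}
$$
The third line uses $W_{h+1}\le1$ and $1/K\le u$. The last line uses $c\le1/6$ and (10).

By (4), $\bar U_h(s)\ge A^{-1/J}\bar G_h(s,a)$. Maximizing over active $a$ completes the induction. Since $c_1\ge1/(6e)$ and $24e<66$, the lemma follows. ∎

### D.3 Final Bound on Theorem 1

Let $\pi$ be any policy supported on the actions that survive a completed phase. For $s\in\mathcal G_h$ and any such action, (10) gives $W_h(s)\ge P_hW_{h+1}(s,a)$. Thus $\mathbb E_\pi W_{h+1}(s_{h+1})\le\mathbb E_\pi W_h(s_h)+1/K$. By Lemma 6, $\mathbb E_\pi W_h(s_h)\le67H\varepsilon_n$ for all $h$. The performance difference identity and Lemma 5 now give
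$$
\begin{aligned}
V_1^*(s_1)-V_1^\pi(s_1)&=\sum_{h=1}^H\mathbb E_\pi\big[V_h^*(s_h)-Q_h^*(s_h,a_h)\big]\\
&\le268H^3\varepsilon_n+H^2/K\le269H^3\varepsilon_n.
\end{aligned}
$$
This applies to every policy played in the next phase.

A Width call takes $6LN$ episodes and a Fit call takes $2LN$. The full length of phase $m$ is therefore $K_m=12JHLN$, which is at least $H^2n_m$ and at most $\tilde O(H^2n_m)$.

The first phase contributes regret at most $H\min\{K,K_1\}\le H\sqrt{KK_1}=\tilde O(H^2\sqrt{dK})$. If $M\ge2$, phase $M-1$ is completed, so $n_M\le2K/H^2$ and $M\le1+\log_2K$. The weighted AM–GM inequality and $n\ge d$ give
$$B(d/n)^{3/5}\le\min\big\{\sqrt{d/n}+B^5d/n,\ B\sqrt{d/n}\big\}.$$
The later phases therefore contribute at most
$$\sum_{m=2}^M269H^3\varepsilon_{n_{m-1}}K_m=\tilde O\Big(H^5\sum_{m=2}^M\Big[\sqrt{dn_m}+\min\big\{B^5d,\ B\sqrt{dn_m}\big\}\Big]\Big).$$
Substituting $n_m\le2K/H^2$ proves the regret bound.

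For the last claim, suppose $K>K_1=\tilde O(H^2d)$. Since $K\le\sum_{m\le M}K_m$, we have $n_{M-1}=\tilde\Omega(K/H^2)$. By Lemmas 5 and 6, the policy $\hat\pi$ of phase $M-1$ has suboptimality at most
$$132H^2\varepsilon_{n_{M-1}}=\tilde O\big(H^3\sqrt{d/K}+H^4B^5d/K\big),$$
which is at most $\epsilon$ for the stated budget.

## Appendix E: Bounds on Memory and Time

For each phase and each pair $(j,h)$, GME keeps two sketches and three fits, which amounts to $5L$ vectors. Over all phases it keeps at most $5LJH(1+\log_2K)$ vectors in $\mathbb R^d$. The running solver needs $O(1)$ more. The total is $\tilde O(dH^2)$ numbers.

Evaluating all stored sketches and fits of step $h$ at one action takes $\tilde O(dH)$ operations. At the current state, the agent recovers the threshold $\hat V_h(s)-2HW_h(s)$ of each earlier phase in order, with one scan over the actions per phase. These $O(\log K)$ scalars let it test whether any given action is active. Since
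$$\pi_h^j(a\mid s)\ \propto\ \mathbf 1\{a\in\mathcal A_h(s)\}\prod_{i<j}G_h^i(s,a),$$
a constant number of further scans suffices to sample an action and compute the label needed by the previous step. No array indexed by actions is kept, and an update of (1) takes $O(d)$ operations. The time per step is thus $\tilde O(dAH)$, which completes the proof of Theorem 1. ∎
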